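\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the domain adaptation risk formulas\\ under structural causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain adaptation (DA) seeks a predictor that is fitted on labeled source data and stays accurate on a shifted target distribution. For anticausal linear structural causal models with mean shifts, Chen and B\"uhlmann (2021) found the exact target risks of least squares and of domain invariant projection. Their proof solves quadratic programs and simplifies the solutions with the matrix inversion lemma. We prove their main theorem in full without either step. One linear combination of the structural equations is already the required regression equation, and since it holds in every environment, it also displays the target risk. The same identity gives their second theorem, on the estimators CIP and CIRM. Two examples show that this second theorem depends on reading two definitions as the original proof does.
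\end{abstract}

\section{Introduction}
\label{sec:intro}

In domain adaptation (DA), labels are available in one or more source environments, while predictions are judged in a target environment where only covariates are seen. Whether a DA method helps depends on how the environments are related. \citet{CB} describe this relation by a linear structural causal model (SCM) in which the label causes the covariates and the environments differ by mean shifts. Their main theorem (their Theorem~1) gives the exact target risks of least squares fitted on the target, least squares fitted on the source, and domain invariant projection (DIP). A second theorem (their Theorem~5) allows the label to shift and treats the conditional invariance penalty (CIP) and conditional invariant residual matching (CIRM).

These risks are obtained by minimizing a quadratic function for each method, yet they all have the same shape. Can they be read directly from the model?

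They can. After an invertible change of covariates, the model is $Y=a_Y+\varepsilon_Y$ and $Z=bY+a_X+\varepsilon_X$. Subtracting $v^\top$ times the second equation from the first gives, for any vector $v$ and in every environment,
\[
  (1+b^\top v)\,Y-v^\top Z=(a_Y-v^\top a_X)+(\varepsilon_Y-v^\top\varepsilon_X).
\]
We choose $v$ so that the last bracket is uncorrelated with the features a method may use. The display is then the regression equation of that method. The last bracket gives its error variance, and the change in $a_Y-v^\top a_X$ from source to target gives its bias.

\paragraph{Our contributions:} First, we prove the main theorem of \citet{CB} from this identity, one covariance and one variance. The proof uses no gradient and no matrix inversion lemma, and it never inverts the covariance of the covariates. Its only outside ingredient is the Pythagorean theorem. Second, we derive their second theorem from the same identity, with no further minimization. Third, we identify the conventions that the second theorem needs and show that it fails without them. The risk formulas themselves are due to Chen and B\"uhlmann.

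Section~\ref{sec:related} credits earlier work. Section~\ref{sec:setup} defines the model and the estimators and runs the argument on an example. Section~\ref{sec:results} states the theorems. The whole proof of the main theorem is Appendix~\ref{app:main}, and the second theorem is treated in Appendix~\ref{app:second}.

\section{Related work}
\label{sec:related}

\paragraph{DA under causal models:} The form of DIP studied here goes back to \citet{Bak}, and CIP to \citet{Gong} and \citet{HM}. CIRM was proposed by \citet{CB}, whose Appendices~B.1 and~C.1 contain the only earlier proofs of the two theorems that we know. We keep two of their ideas, and verify both below: the matrix $B$ can be removed by a change of variables, and each invariance constraint confines the slope to a subspace. Splitting a shifted risk into an unshifted part and a shift term is also central to anchor regression \citep{Anchor}. Later work on DA under causal models addresses classification \citep{Wu,GX} and finite-sample guarantees \citep{HC,Kostin}.

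\paragraph{Linear estimation:} Recognizing a least squares fit by the orthogonality of its residual is classical. The risk of unrestricted least squares in its own environment is a case of the Bayesian Gauss--Markov theorem \citep[Chapter~12]{Kay}, whose information form is usually derived with the matrix inversion lemma. Restricting the slope to a subspace amounts to prefiltering the input; see \citet[Proposition~1]{Chong}. That the optimal direction can be written with the noise covariance in place of the covariate covariance is familiar from the factorization of a Wiener filter into a beamformer and a scalar gain \citep{Simmer}. Turning equations for effects into an equation for their cause is arc reversal \citep{SK}. None of these results is invoked below. Our simplification is to reverse the structural equations in a single step with the interventions left in place, so that one identity both certifies the fit and evaluates it in the target.

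\section{Preliminaries and problem setup}
\label{sec:setup}

\subsection{Domain adaptation problem setup}

Fix $b\in\R^d$, a matrix $B\in\R^{d\times d}$ with $I-B$ invertible, and a positive definite $\Sigma\in\R^{d\times d}$. An \emph{environment with parameters} $(a_X,a_Y,s)\in\R^d\times\R\times[0,\infty)$ is the distribution of a pair $(X,Y)$ satisfying
\begin{equation}
  \label{eq:scm}
  Y=a_Y+\varepsilon_Y,\qquad Z:=(I-B)X=bY+a_X+\varepsilon_X,
\end{equation}
where the noise has mean zero and
\[
  \Var(\varepsilon_Y)=s,\qquad \Cov(\varepsilon_X)=\Sigma,\qquad \E[\varepsilon_Y\varepsilon_X]=0.
\]
The risk of a predictor $f$ in an environment is $\E(Y-f(X))^2$. We write $R^{(m)}$ for the risk in the $m$-th source environment $\mathcal P^{(m)}$, and $\tilde R$ for the risk in the target environment $\tilde{\mathcal P}$.

For a subspace $V\subseteq\R^d$, let the columns of $Q$ form a basis of $V$ and put
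\begin{equation}
  \label{eq:K}
  K_V:=Q(Q^\top\Sigma Q)^{-1}Q^\top,\qquad G_V:=\Sigma^{1/2}K_V\Sigma^{1/2},
\end{equation}
with $K_{\{0\}}:=0$. Since $G_V=A(A^\top A)^{-1}A^\top$ for $A=\Sigma^{1/2}Q$, it is the orthogonal projection onto $\Sigma^{1/2}V$. So it has rank $\dim V$, and neither matrix depends on the basis. In particular, $K_{\R^d}=\Sigma^{-1}$. The matrix $G_V$ serves only to state the main theorem in its original form.

\subsection{Oracle, baseline and advanced DA methods}
\label{sec:methods}

Each estimator minimizes a population risk over affine functions $f(x)=\beta^\top x+\beta_0$. The main theorem concerns four of them.
\begin{itemize}
  \item \textbf{OLSTar} minimizes $\tilde R$, and \textbf{OLSSrc$^{(m)}$} minimizes $R^{(m)}$.
  \item \textbf{DIP$^{(m)}$} minimizes $R^{(m)}$ subject to $\beta^\top X$ having the same mean under $\mathcal P^{(m)}$ and $\tilde{\mathcal P}$. \textbf{DIPOracle$^{(m)}$} minimizes $\tilde R$ subject to the same constraint.
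\end{itemize}
The second theorem concerns two estimators that use $M\ge2$ sources.
\begin{itemize}
  \item \textbf{CIP} minimizes $\frac1M\sum_jR^{(j)}$ subject to the regression line of $\beta^\top X$ on $Y$ being the same in all sources. Its slope is denoted by $\beta_{\rm CIP}$.
  \item \textbf{CIRM$^{(m)}$} minimizes $R^{(m)}$ subject to $\beta^\top\bigl(X-(\beta_{\rm CIP}^\top X)\,\vartheta\bigr)$ having the same mean under $\mathcal P^{(m)}$ and $\tilde{\mathcal P}$, where
  \begin{equation}
    \label{eq:theta}
    \vartheta:=\frac{\sum_j\Cov_{\mathcal P^{(j)}}(X,Y)}{\sum_j\Cov_{\mathcal P^{(j)}}(\beta_{\rm CIP}^\top X,Y)}.
  \end{equation}
\end{itemize}
The last two definitions fix two conventions, which are discussed after Theorem~\ref{thm:second}.

\subsection{A simple motivating example}

In Example~2 of \citet{CB},
\[
  Y=\varepsilon_Y,\qquad X_1=Y+t+\varepsilon_1,\qquad X_2=Y+t+\varepsilon_2,\qquad X_3=t+\varepsilon_3,
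\]
with $t=1$ in the source and $t=-1$ in the target. The noise terms are independent and centered, with $\Var(\varepsilon_Y)=0.2$ and $\Var(\varepsilon_i)=0.1$. Two combinations of these equations are
\begin{align*}
  5Y-2(X_1+X_2)&=-4t+(\varepsilon_Y-2\varepsilon_1-2\varepsilon_2),\\
  7Y-2(X_1+X_2-2X_3)&=3\varepsilon_Y-2\varepsilon_1-2\varepsilon_2+4\varepsilon_3.
\end{align*}
The noise in the first line has variance $1$ and is uncorrelated with each $X_i$, so this line is the least squares equation. Hence OLSTar has target risk $1/25$. OLSSrc uses the wrong value of $t$ and has target risk $1/25+(8/5)^2=2.6$.

The noise in the second line has variance $4.2$ and has covariance $0.4$ with each $X_i$. It is therefore uncorrelated with $\beta^\top X$ whenever $\beta_1+\beta_2+\beta_3=0$, which is the DIP constraint. This line is the DIP equation. It does not contain $t$, so DIP has risk $4.2/49\approx0.086$ in both environments. All three values agree with Table~1 of \citet{CB}.

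\section{Domain adaptation with theoretical guarantees}
\label{sec:results}

\subsection{Anticausal domain adaptation without intervention on Y}

\begin{assumption}
\label{ass:one}
Each source $\mathcal P^{(m)}$ is an environment with parameters $(a_X^{(m)},a_Y^{(m)},\sigma^2)$, and the target $\tilde{\mathcal P}$ is an environment with parameters $(\tilde a_X,\tilde a_Y,\sigma^2)$.
\end{assumption}

This is Assumption~1 of \citet{CB}, where invertibility of $\Sigma$ is implicit, except that only the first two moments of the noise must agree across environments. Write
\[
  \delta_X^{(m)}:=a_X^{(m)}-\tilde a_X,\qquad \delta_Y^{(m)}:=a_Y^{(m)}-\tilde a_Y,\qquad V_m:=\{\gamma\in\R^d:\gamma^\top\delta_X^{(m)}=0\}.
\]

\begin{theorem}[Chen and B\"uhlmann, Theorem 1]
\label{thm:main}
Let Assumption~\ref{ass:one} hold with $a_Y^{(1)}=\tilde a_Y=0$. Then
\begin{align}
  \tilde R(f_{\rm OLSTar})&=\frac{\sigma^2}{1+\sigma^2b^\top\Sigma^{-1}b},\label{eq:tar}\\
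  \tilde R(f^{(1)}_{\rm OLSSrc})&=\frac{\sigma^2}{1+\sigma^2b^\top\Sigma^{-1}b}+\frac{\bigl(\sigma^2b^\top\Sigma^{-1}\delta_X^{(1)}\bigr)^2}{\bigl(1+\sigma^2b^\top\Sigma^{-1}b\bigr)^2},\label{eq:src}\\
  \tilde R(f^{(1)}_{\rm DIP})=\tilde R(f^{(1)}_{\rm DIPOracle})&=\frac{\sigma^2}{1+\sigma^2b^\top\Sigma^{-1/2}G_{V_1}\Sigma^{-1/2}b}.\label{eq:dip}
\end{align}
If $a_X^{(1)}\ne\tilde a_X$, the projection $G_{V_1}$ has rank $d-1$. If $a_X^{(1)}=\tilde a_X$, the four risks coincide.
\end{theorem}

Appendix~\ref{app:main} proves this theorem. The matrix $G_{V_1}$ is called $G^{(1)}_{\rm DIP}$ in the original. The mechanism is the one seen in the example: an intervention on the covariates enters the regression equation only through $v^\top a_X$, and the DIP constraint makes this number the same in source and target.

\subsection{Anticausal domain adaptation with intervention on Y}

The same proof measures what DIP loses when the label shifts.

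\begin{corollary}[Chen and B\"uhlmann, Corollaries 3 and 4]
\label{cor:label}
Let Assumption~\ref{ass:one} hold, and let $W$ be the orthogonal complement of $\delta_X^{(1)}+\delta_Y^{(1)}b$. Then \eqref{eq:tar} holds, and
\[
  R^{(1)}(f^{(1)}_{\rm DIP})=\frac{\sigma^2}{1+\sigma^2b^\top K_Wb},\qquad
  \tilde R(f^{(1)}_{\rm DIP})=R^{(1)}(f^{(1)}_{\rm DIP})+\bigl(\delta_Y^{(1)}\bigr)^2.
\]
\end{corollary}

See Appendix~\ref{app:label} for the proof. CIP and CIRM use several sources to reduce the effect of the label shift.

\begin{assumption}
\label{ass:two}
Assumption~\ref{ass:one} holds with $M\ge2$ sources, and $\sigma>0$ so that regressions on $Y$ are defined. The space $S:=\operatorname{span}\{a_X^{(j)}-a_X^{(1)}:2\le j\le M\}$ has dimension $p\le d-1$ and contains $\tilde a_X-a_X^{(1)}$.
\end{assumption}

\begin{theorem}[Chen and B\"uhlmann, Theorem 5]
\label{thm:second}
Let Assumption~\ref{ass:two} hold. Put $\bar a_Y:=\frac1M\sum_ja_Y^{(j)}$ and $\Delta_Y:=\frac1M\sum_j(a_Y^{(j)}-\bar a_Y)^2$. Then \eqref{eq:tar} holds, and
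\begin{equation}
  \label{eq:cip}
  \tilde R(f_{\rm CIP})=\frac{\sigma^2+\Delta_Y}{1+(\sigma^2+\Delta_Y)\,b^\top K_{S^\perp}b}
  +\frac{(\tilde a_Y-\bar a_Y)^2-\Delta_Y}{\bigl(1+(\sigma^2+\Delta_Y)\,b^\top K_{S^\perp}b\bigr)^2}.
\end{equation}
CIRM is defined, meaning that the denominator in \eqref{eq:theta} is nonzero, exactly when $b\notin S$. In that case, for every $m$,
\begin{equation}
  \label{eq:cirm}
  \tilde R(f^{(m)}_{\rm CIRM})=\frac{\sigma^2}{1+\sigma^2b^\top K_{V_m}b}
  +\frac{\bigl(a_Y^{(m)}-\tilde a_Y\bigr)^2}{\bigl(1+\sigma^2b^\top K_{V_m}b\bigr)^2}.
\end{equation}
\end{theorem}

Appendix~\ref{app:secondproof} proves this theorem. The original writes each $K_V$ as $\Sigma^{-1/2}G_V\Sigma^{-1/2}$, and its matrix $G_{\rm CIP}$ is the projection $G_{S^\perp}$ of rank $d-p$.

\paragraph{On the definitions of CIP and CIRM:} The population definitions in \citet{CB} write $\vartheta$ with expectations under the mixture of the sources, and the CIP constraint with conditional means given $Y$. Their proof and their finite-sample estimators center $Y$ within each source, and treat the conditional mean as the regression line. (The conditional mean is that line when $\E[\varepsilon_X\mid\varepsilon_Y]=0$, for instance for independent noise.) Section~\ref{sec:methods} follows their proof on both points. Appendix~\ref{app:examples} shows that this matters: \eqref{eq:cirm} can fail with pooled centering, and \eqref{eq:cip} can fail with conditional means if the noise is merely uncorrelated. Theorem~\ref{thm:main} involves neither convention.

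\section{Discussion}

The original proof of Theorem~\ref{thm:main} solves the model for $X$, expands the risk and minimizes it. The minimizer contains $(\Sigma+\sigma^2bb^\top)^{-1}$, which the matrix inversion lemma removes from the coefficients and again from the risk. For DIP the program is reparametrized and solved anew. The original proof of Theorem~\ref{thm:second} solves a further program for CIP and carries its explicit solution through the CIRM constraint.

In the present proof, the factor $1+b^\top v$ that the inversion lemma would produce arises by collecting the terms in $Y$. The rank-one update of $\Sigma$ is never inverted, and each estimator only requires naming a subspace and a training environment.

We have not revisited the bounds for random interventions, the mixed-causal-anticausal setting or the additional estimators in \citet{CB}. Like the theorems, the argument concerns population risks and relies on $B$ and $b$ being common to all environments.

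\appendix

\section{Proofs related to Theorem~\ref{thm:main}}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Since $I-B$ is invertible, the affine functions of $X$ are exactly the functions $\gamma^\top Z+\gamma_0$, through $\beta=(I-B)^\top\gamma$.

\begin{lemma}
\label{lem:key}
Let $\mathcal P$ and $\mathcal P'$ be environments with parameters $(a_X,a_Y,s)$ and $(a_X',a_Y',s')$. For a subspace $V$, put $v:=sK_Vb$ and $D:=1+b^\top v\ge1$. Among the predictors $\gamma^\top Z+\gamma_0$ with $\gamma\in V$, the risk under $\mathcal P$ has the unique minimizer
\[
  f=(v^\top Z+a_Y-v^\top a_X)/D,
\]
and the risk of $f$ under $\mathcal P'$ is
\begin{equation}
  \label{eq:risk}
  \frac sD+\frac{s'-s+\mu^2}{D^2},\qquad\text{where }\mu:=(a_Y'-a_Y)-v^\top(a_X'-a_X).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:K}, we have $v\in V$ and $Q^\top\Sigma v=sQ^\top b$, that is,
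\begin{equation}
  \label{eq:v}
  \gamma^\top\Sigma v=s\,\gamma^\top b\qquad\text{for all }\gamma\in V.
\end{equation}
Subtract $v^\top$ times the second equation of \eqref{eq:scm} from the first:
\begin{equation}
  \label{eq:reverse}
  DY-v^\top Z=a_Y-v^\top a_X+N,\qquad N:=\varepsilon_Y-v^\top\varepsilon_X.
\end{equation}
Under $\mathcal P$ this says $Y-f=N/D$. Now $\E N=0$, and $\Cov(\gamma^\top Z,N)=s\,\gamma^\top b-\gamma^\top\Sigma v=0$ for $\gamma\in V$. Hence every competing predictor $g$ satisfies $\E(Y-g)^2=\E(Y-f)^2+\E(f-g)^2$. The last term is positive for $g\ne f$, because $\Cov(Z)\succeq\Sigma\succ0$.

Under $\mathcal P'$, identity \eqref{eq:reverse} holds with $a_X',a_Y'$ and says $Y-f=(N+\mu)/D$. Here $\E N=0$ and $\E N^2=s'+v^\top\Sigma v=s'+s(D-1)$, by \eqref{eq:v} with $\gamma=v$. This gives \eqref{eq:risk}.
\end{proof}

Apply the lemma with $\mathcal P'=\tilde{\mathcal P}$ and $s=s'=\sigma^2$, so that the target risk is $\sigma^2/D+\mu^2/D^2$. Fitting on the target gives $\mu=0$, and fitting on the source gives $\mu=v^\top\delta_X^{(1)}$.

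\paragraph{Risks of OLSTar and OLSSrc$^{(1)}$:} Here $V=\R^d$ and $v=\sigma^2\Sigma^{-1}b$, which gives \eqref{eq:tar} and \eqref{eq:src}.

\paragraph{Risks of DIP$^{(1)}$ and DIPOracle$^{(1)}$:} The source and target means of $Z$ differ by $\delta_X^{(1)}$, so the constraint is $\gamma\in V_1$. As $v$ itself lies in $V_1$, both fits have $\mu=0$, which gives \eqref{eq:dip}. If $\delta_X^{(1)}\neq0$, then $G_{V_1}$ has rank $\dim V_1=d-1$. Otherwise $V_1=\R^d$ and the four risks coincide. \qed

\subsection{Proof of Corollary~\ref{cor:label}}
\label{app:label}

The derivation of \eqref{eq:tar} did not use $\tilde a_Y=0$. The means of $Z$ now differ by $\delta_X^{(1)}+\delta_Y^{(1)}b$, so DIP$^{(1)}$ is the fit of Lemma~\ref{lem:key} with $\mathcal P=\mathcal P^{(1)}$ and $V=W$. Taking $\mathcal P'=\mathcal P^{(1)}$ gives the source risk $\sigma^2/D$. For $\mathcal P'=\tilde{\mathcal P}$, the fact that $v\in W$ gives
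\[
  \mu=-\delta_Y^{(1)}+v^\top\delta_X^{(1)}=-(1+b^\top v)\,\delta_Y^{(1)}=-D\,\delta_Y^{(1)}.
\]
So the target risk is $\sigma^2/D+(\delta_Y^{(1)})^2$. \qed

\section{Proofs related to Theorem~\ref{thm:second}}
\label{app:second}

\subsection{Proof of Theorem~\ref{thm:second}}
\label{app:secondproof}

Formula \eqref{eq:tar} is part of Corollary~\ref{cor:label}. By Assumption~\ref{ass:two}, every $\delta_X^{(j)}$ lies in $S$.

\paragraph{Risk of CIP:} In source $j$, the regression line of $\gamma^\top Z$ on $Y$ is $y\mapsto\gamma^\top(by+a_X^{(j)})$. So the constraint is $\gamma\in S^\perp$. For such $\gamma$, replacing each $a_X^{(j)}$ by $\tilde a_X$ leaves $\gamma^\top Z$, and hence the objective, unchanged.

After this replacement, the uniform mixture of the sources is itself an environment $\mathcal P$, with parameters $(\tilde a_X,\bar a_Y,\sigma^2+\Delta_Y)$. Indeed, if $J$ is the random source index, the label noise is $\varepsilon_Y+a_Y^{(J)}-\bar a_Y$. It is centered, has variance $\sigma^2+\Delta_Y$, and is uncorrelated with $\varepsilon_X$ because $\E[\varepsilon_X\mid J]=\E[\varepsilon_Y\varepsilon_X\mid J]=0$. The CIP objective is the risk under $\mathcal P$. Lemma~\ref{lem:key} with $V=S^\perp$ and $\mathcal P'=\tilde{\mathcal P}$ has $s'-s=-\Delta_Y$ and $\mu=\tilde a_Y-\bar a_Y$, which gives \eqref{eq:cip}.

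\paragraph{Risk of CIRM:} By the previous step, $\beta_{\rm CIP}^\top X=w^\top Z$, where $w\in S^\perp$ is a positive multiple of $K_{S^\perp}b$. Every source has $\Cov(Z,Y)=\sigma^2b$, so the denominator in \eqref{eq:theta} is $M\sigma^2w^\top b$. By \eqref{eq:K}, this vanishes exactly when $b$ is orthogonal to $S^\perp$, that is, when $b\in S$. Otherwise $(I-B)\vartheta=b/(w^\top b)$, and CIRM matches the means of $\gamma^\top TZ$, where
\[
  T:=I-\frac{bw^\top}{w^\top b}.
\]
The map $T$ sends $b$ to $0$ and fixes every vector of $S$. It therefore sends $\delta_X^{(m)}+\delta_Y^{(m)}b$, the difference between the means of $Z$, to $\delta_X^{(m)}$. So the constraint is $\gamma\in V_m$. Lemma~\ref{lem:key} with $V=V_m$, $\mathcal P=\mathcal P^{(m)}$ and $\mathcal P'=\tilde{\mathcal P}$ has $s=s'=\sigma^2$ and $\mu=-\delta_Y^{(m)}$, which gives \eqref{eq:cirm}. \qed

\subsection{Why the two conventions are needed}
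\label{app:examples}

Take $d=M=2$, $B=0$, $\Sigma=I$, $\sigma=1$ and $b=(1,1)^\top$. With $e_1,e_2$ the standard basis, let
\[
  (a_X^{(1)},a_Y^{(1)})=(0,0),\qquad (a_X^{(2)},a_Y^{(2)})=(2e_1,2),\qquad (\tilde a_X,\tilde a_Y)=(e_1,2).
\]
Assumption~\ref{ass:two} holds with $S=\operatorname{span}(e_1)$, and $\bar a_Y=\Delta_Y=1$. The right side of \eqref{eq:cip} is $2/3$, and that of \eqref{eq:cirm} is $3/2$ for $m=1$.

\paragraph{Pooled centering in CIRM:} Let the noise terms be independent standard Gaussians, and compute $\vartheta$ from covariances under the mixture of the sources. The pooled covariance of $X$ and $Y$ is $2b+e_1=(3,2)^\top$, and $\beta_{\rm CIP}=\frac23e_2$. Hence
\[
  X-(\beta_{\rm CIP}^\top X)\,\vartheta=\bigl(X_1-\tfrac32X_2,\,0\bigr)^\top.
\]
The mean of $X$ is $0$ in the first source and $(3,2)^\top$ in the target, so this vector has mean zero in both. The constraint is vacuous and CIRM$^{(1)}$ equals OLSSrc$^{(1)}$. By Lemma~\ref{lem:key} with $v=b$, $D=3$ and $\mu=1$, its target risk is $4/9$, not $3/2$.

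\paragraph{Conditional means in CIP:} Keep $\varepsilon_Y$ and $\varepsilon_{X,1}$ independent standard Gaussians, but set $\varepsilon_{X,2}=(\varepsilon_Y^2-1)/\sqrt2$. All the moment conditions still hold. The conditional means of $\beta^\top X$ given $Y=y$ in the two sources differ by
\[
  2\beta_1+\beta_2\,\frac{(y-2)^2-y^2}{\sqrt2}=2\beta_1+2\sqrt2\,\beta_2(1-y).
\]
This vanishes for almost every $y$ only if $\beta=0$. With the conditional mean constraint, CIP is therefore the constant $\bar a_Y=1$. Its target risk is $2$, not $2/3$.

\end{document}
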